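# Reversal of vector-valued rankings under a change of the input distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** In vector-valued ranking an instance is preferred to another if its score is larger in every coordinate. We ask whether such a preference can be turned into the opposite one by changing only how often the instances occur. We answer this for every coercive convex loss on $R^d$, without assuming smoothness or strict convexity. A loss is a direct sum of one-dimensional square and hyperbolic cosine losses and a remainder. The changes of score differences caused by the input distribution lie in the subspace carrying the remainder, and they fill a neighbourhood of the origin in it. Reversal is therefore possible exactly when this subspace meets the open positive orthant. The same condition decides whether the best pairwise predictions can form a cycle, and three instances always suffice. For powers of norms we obtain a characterization of Hilbert spaces.

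**Key Words:** Vector ranking, convex loss, covariate shift, Pareto order, exponential polynomial

## 1 Introduction

A standard way to learn a ranking is to fit the differences of the labels by the differences of a score function (see [1, 6, 7]). Liu, Sheng and Ye [13] extended this approach to labels in a Hilbert space and gave a learning rate for the least square loss. Their motivating example is $R^d$ with the coordinatewise order. Their analysis rests on the fact that the best score is the regression function, which does not depend on the input distribution. They also remark that their method applies to the $p$-loss, to Lipschitz losses and to Banach spaces.

For other losses the best score behaves differently. Take the scalar loss $t^4$ and three instances with independent labels. Let $Y_0=0$, let $Y_1$ equal $1$ or $-2$ with probabilities $8/9$ and $1/9$, and let $Y_2=\pm1$ with equal probabilities. The best predictions of $Y_1-Y_0$ and of $Y_0-Y_2$ are both $0$. That of $Y_1-Y_2$ is positive, since $E(Y_1-Y_2)^3=2$. No score reproduces all three predictions, and the compromise depends on the frequencies of the instances.

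With vector labels, such an effect might only move a pair from "preferred" to "incomparable". We ask for which losses it can do the worst: *can $x$ be ranked over $x'$ in every coordinate for one input distribution, and under $x'$ in every coordinate for another, while all the label distributions stay fixed?*

Related effects are known for particular scalar procedures. Lehmann [12] observed that medians of pairwise differences between several samples are incompatible with each other. Brunner, Konietschke, Bathke and Pauly [4] showed that the order of rank effects can change with the sample sizes. Fan, Hu, Wu and Zhou [9] showed that the minimizer of the pairwise error entropy can differ from the regression function. Menon and Williamson [14] studied when the best pairwise rule in bipartite ranking is a difference of scores.

The closest characterizations known to us concern other properties. Gerber [11] determined the additive zero-utility premiums. Mu, Pomatto, Strack and Tamuz [15] determined all monotone additive statistics of a bounded real random variable, and the statistic (5) below is one of their examples. In multivariate regression, Ding, Jiang, Li and Xue [8] showed that Fisher consistency singles out least squares among nonconstant radial losses. We know of no earlier criterion for reversal of a vector order.

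### 1.1 Vector-valued ranking with a convex loss

Let $\rho(x,y)=\rho(y|x)\rho_X(x)$ be a distribution on $Z=X\times R^d$. Throughout the paper the labels of each distribution lie in a bounded set. For a convex function $\ell:R^d\to R$ put

$$\mathcal E_\rho(f)=\int_Z\int_Z\ell\big((y-y')-(f(x)-f(x'))\big)\,d\rho(x,y)\,d\rho(x',y').$$

Given an independent sample $z=\{(x_i,y_i)\}_{i=1}^m$ and an $R^d$-valued reproducing kernel Hilbert space $\mathcal H$, the algorithm of [13] with the loss $\ell$ is

$$f_{z,\lambda}=\arg\min_{f\in\mathcal H}\ \mathcal E_z(f)+\lambda\|f\|_{\mathcal H}^2,\tag{1}$$

where

$$\mathcal E_z(f)=\frac1{m(m-1)}\sum_{i\ne j}\ell\big((y_i-y_j)-(f(x_i)-f(x_j))\big).$$

Both errors depend only on the even part of $\ell$. So by a *loss* we mean an even convex function with $\ell(0)=0$ and $\ell(y)\to\infty$ as $|y|\to\infty$. A *target* $f_\rho$ is a minimizer of $\mathcal E_\rho$ over all bounded measurable functions.

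For laws $P,P'$ on $R^d$ with bounded support, let $T(P,P')$ be the set of minimizers of $t\mapsto E\ell(Y-Y'-t)$, where $Y\sim P$ and $Y'\sim P'$ are independent. Its elements are the best predictions of the difference of the labels. We write $u\succ u'$ if every coordinate of $u-u'$ is positive.

Put

$$\varphi_0(t)=\frac{t^2}2,\qquad \varphi_a(t)=\frac{\cosh at-1}{a^2}\quad(a>0).$$

We say that a linear functional $w$ *splits* $\ell$ if there are a vector $v$ with $w(v)=1$ and numbers $a\ge0$, $c>0$ such that

$$\ell(y+tv)=\ell(y)+c\,\varphi_a(t),\qquad y\in\ker w,\quad t\in R.\tag{2}$$

Let $N_\ell$ be the intersection of the kernels of all the splitting functionals. If there are none, then $N_\ell=R^d$ and we call $\ell$ *unsplit*.

### 1.2 The reversal theorems

The subspace $N_\ell$ consists exactly of the directions in which the input distribution can move a comparison.

**Theorem 1.1.** Let $\ell$ be a loss on $R^d$.

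(i) Let $\rho$ and $\gamma$ have the same conditional laws and equivalent marginals. Then any targets $f_\rho,f_\gamma$ satisfy, for almost all $(x,x')$,

$$\big(f_\rho(x)-f_\rho(x')\big)-\big(f_\gamma(x)-f_\gamma(x')\big)\in N_\ell.\tag{3}$$

(ii) Let $\mu,\nu$ be probability measures on $X$. Let $X_0,X_1,X_2$ be a partition of $X$ into sets of positive measure for both, with $\mu(X_2)\ne\nu(X_2)$. Then there is $r>0$ with the following property. For every $h\in N_\ell$ with $|h|<r$, there are distributions $\rho,\gamma$ with marginals $\mu,\nu$ and the same conditional laws, whose targets exist, are unique up to additive constants and null sets, and satisfy

$$f_\rho(x)-f_\rho(x')=h,\qquad f_\gamma(x)-f_\gamma(x')=-h,\qquad x\in X_1,\ x'\in X_0.\tag{4}$$

We call $\ell$ *reversible* if some $\rho,\gamma$ as in (i) have targets with $f_\rho(x)\succ f_\rho(x')$ and $f_\gamma(x')\succ f_\gamma(x)$ on a set of pairs of positive measure.

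**Theorem 1.2.** For a loss $\ell$ on $R^d$ the following are equivalent.

(a) $\ell$ is reversible.

(b) There are laws $P_1,\dots,P_n,P_{n+1}=P_1$ and vectors $t_i\in T(P_i,P_{i+1})$ with $t_i\succ0$ for all $i$.

(c) There is such a cycle with $n=3$ in which each $T(P_i,P_{i+1})$ is a single point.

(d) $N_\ell$ contains a vector $h\succ0$.

(e) The linear span of the splitting functionals contains no nonzero functional with nonnegative coefficients.

The algorithm itself exhibits the reversal.

**Corollary 1.3.** Let $\ell$ be reversible, let $X=\{0,1,2\}$, and let $\mathcal H$ contain all maps $X\to R^d$. Let $\mu,\nu$ have full support and $\mu(2)\ne\nu(2)$. Then there are conditional laws and constants $\lambda_0,c_1,c_2>0$ such that each of the following holds with confidence $1-c_1e^{-c_2m}$, simultaneously for all $0<\lambda\le\lambda_0$:

$$f_{z,\lambda}(1)\succ f_{z,\lambda}(0)\ \text{ if the marginal is }\mu,\qquad f_{z,\lambda}(0)\succ f_{z,\lambda}(1)\ \text{ if it is }\nu.$$

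Finally we allow an infinite-dimensional label space. Let $\Lambda\ne\{0\}$ be a strictly convex reflexive real Banach space and let $\ell=\|\cdot\|^p$, $1<p<\infty$. Take $X=\{0,1,2\}$, marginals of full support and finitely supported conditional laws. Targets then exist and are unique up to constants. We call a nonzero $w\in\Lambda^*$ *stable* if no two such distributions with the same conditional laws give

$$w\big(f_\rho(x)-f_\rho(x')\big)>0>w\big(f_\gamma(x)-f_\gamma(x')\big)$$

for a pair $x,x'\in X$.

**Theorem 1.4.** The functional $w$ is stable if and only if $p=2$ and there is $v$ with $w(v)=1$ such that $\|y+tv\|^2=\|y\|^2+t^2\|v\|^2$ for all $y\in\ker w$ and $t\in R$. All nonzero functionals are stable if and only if $p=2$ and $\Lambda$ is a Hilbert space.

Some comments on these results follow.

- By (2), a loss which splits equals $c\varphi_a$ on some line. Hence every Lipschitz loss is reversible, including all norms and the Huber and $\varepsilon$-insensitive losses. So is $\|\cdot\|^p$ for every norm and every $p\ge1$, $p\ne2$. This does not conflict with convergence of the risk for these losses, or with their robustness to outliers (see [5]). It shows that the order being learned depends on the input distribution.

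- The square of a polyhedral norm in dimension $d\ge2$ is quadratic on every line through $0$. It is nevertheless unsplit, because (2) would give its unit ball an elliptic section. Thus the theorems cannot be obtained by restricting the loss to lines.

- By Lemma 2.2, $N_\ell=\{0\}$ exactly when $\ell=\sum_{j=1}^dc_j\,\varphi_{a_j}\circ w_j$ for a basis $w_1,\dots,w_d$ of functionals. These are the only losses whose targets never depend on the marginal.

- For $d\ge2$ many more losses are irreversible. For $(y^1+y^2)^2+|y^1-y^2|$ the space $N_\ell$ is spanned by $(1,-1)$, so comparisons can move but are never reversed. The loss $(y^1-y^2)^2+|y^1+y^2|$ is reversible.

- For homogeneous losses, scaling the labels gives $r=\infty$. In general $r$ must be finite. For $\ell(t)=t^2+1-\cos t$, the first order condition keeps a target within $1/2$ of the regression function plus a constant, so (4) forces $|h|\le1$.

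- Part (i) of Theorem 1.1 is elementary. For part (ii) it is not enough to show that the possible changes span $N_\ell$, because one change has to point in a prescribed direction. To leading order the change is bilinear in two perturbations of the labels, and the image of a bilinear map need not be a subspace. Lemma 2.6 uses convexity to find one value of the first perturbation at which the map is onto in the second.

## 2 Proofs

We first treat the splitting functionals. If $w$ satisfies (2) and $Y\sim P$, put

$$s_w(P)=E\,w(Y)\quad(a=0),\qquad s_w(P)=\frac1{2a}\log\frac{Ee^{aw(Y)}}{Ee^{-aw(Y)}}\quad(a>0).\tag{5}$$

**Lemma 2.1.** Let $w$ split $\ell$. Then $w(t)=s_w(P)-s_w(P')$ for all $t\in T(P,P')$. Moreover, every target satisfies

$$w\big(f_\rho(x)-f_\rho(x')\big)=s(x)-s(x')\quad\text{a.e., where } s(x)=s_w(\rho(\cdot|x)).\tag{6}$$

*Proof.* With $\Pi y=y-w(y)v$, formula (2) reads $\ell(y)=\ell(\Pi y)+c\varphi_a(w(y))$. The function $\tau\mapsto E\varphi_a(w(Y)-w(Y')-\tau)$ has the unique minimizer $s_w(P)-s_w(P')$. This is clear for $a=0$. For $a>0$ the function is, up to an additive constant and a positive factor,

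$$e^{-a\tau}Ee^{aw(Y)}Ee^{-aw(Y')}+e^{a\tau}Ee^{-aw(Y)}Ee^{aw(Y')},$$

and the claim follows by differentiation. Moving $t$ along $v$ changes $w(t)$ and not $\Pi t$, which gives the first assertion.

For a target $f$, the bounded function $\tilde f=f+(s-w\circ f)v$ has $\Pi\tilde f=\Pi f$ and $w\circ\tilde f=s$. Hence $\mathcal E_\rho(\tilde f)<\mathcal E_\rho(f)$ unless (6) holds. ∎

**Lemma 2.2.** There is a decomposition $R^d=N\oplus Rv_1\oplus\dots\oplus Rv_k$ such that

$$\ell\Big(y+\sum_jt_jv_j\Big)=\ell(y)+\sum_jc_j\varphi_{a_j}(t_j),\qquad y\in N,\tag{7}$$

with $c_j>0$, and either $N=\{0\}$ or $\ell|_N$ is unsplit. Moreover $N_\ell\subset N$.

*Proof.* If $\ell$ is unsplit, take $N=R^d$. Otherwise apply (2) and use induction on the dimension for $\ell|_{\ker w}$. By (7) each coordinate $t_j$ splits $\ell$, so $N_\ell\subset N$. ∎

We shall see in the proof of Theorem 1.1 that $N=N_\ell$.

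Call a loss *regular* if it is $C^\infty$ and its Hessian at $0$ is positive definite. Adding noise to the labels reduces the problem to regular losses.

**Lemma 2.3.** Let $\ell$ be unsplit. There is a bounded random vector $U$ such that, with $U'$ an independent copy of it,

$$g(y)=E\ell(y+U-U')-E\ell(U-U')\tag{8}$$

is a regular unsplit loss.

*Proof.* Choose $\sigma>0$ with $\ell(y)>0$ for $|y|\ge\sigma$. Let $U_n\to0$ in probability, where $U_n$ has a smooth density which is positive exactly on $\{|y|<\sigma\}$. The density $\kappa_n$ of $U_n-U_n'$ is smooth, even and positive on $\{|y|<2\sigma\}$. The functions $g_n$ given by (8) are smooth, even and convex. They are coercive by Jensen's inequality, and they tend to $\ell$ locally uniformly.

For a unit vector $v$, the distributional derivative $\partial_v^2\ell$ is a nonnegative measure, and $\partial_v^2g_n(0)$ is the integral of $\kappa_n$ against it. If this integral vanished, $\ell$ would be affine on every segment parallel to $v$ in $\{|y|<2\sigma\}$. Then $\ell(\sigma v)+\ell(-\sigma v)=0$, which is false. So $g_n$ is regular.

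Suppose that every $g_n$ splits. Rescaling $v$ in (2) only changes $a$ and $c$. Thus there are unit vectors $v_n$ and linear hyperplanes $K_n$ with

$$g_n(y+tv_n)=g_n(y)+c_n\varphi_{a_n}(t),\qquad y\in K_n.$$

Pass to a subsequence with $v_n\to v$ and $K_n\to K$. Taking $y=0$ gives $c_n\varphi_{a_n}(t)\to\ell(tv)$, and therefore

$$2(1+\cosh a_n\sigma)=\frac{\varphi_{a_n}(2\sigma)}{\varphi_{a_n}(\sigma)}\to\frac{\ell(2\sigma v)}{\ell(\sigma v)}<\infty.$$

Hence $a_n\to a<\infty$ and $c_n\to c\in(0,\infty)$. In the limit, $\ell(y+tv)=\ell(y)+c\varphi_a(t)$ for $y\in K$. Also $v\notin K$, since otherwise $y=-v$, $t=1$ would give $0=\ell(v)+c\varphi_a(1)>0$. So $\ell$ splits, a contradiction. ∎

In the next three lemmas $g$ is a regular unsplit loss. For complex vectors we write $\xi\cdot y=\sum_i\xi_iy_i$.

**Lemma 2.4.** If $\xi\in\mathbb C^d\setminus\{0\}$, there is no $\zeta\in\mathbb C^d$ with $\sinh(\xi\cdot y)=\zeta\cdot\nabla g(y)$ for all $y\in R^d$.

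*Proof.* Suppose that $\zeta$ exists. Differentiation gives $\cosh(\xi\cdot y)\,\xi=\nabla^2g(y)\zeta$. In particular $\xi=\nabla^2g(0)\zeta$, so $\zeta\ne0$ and $\xi\cdot\bar\zeta>0$. By convexity,

$$(\xi\cdot\bar\zeta)\cosh(\xi\cdot y)=\bar\zeta\cdot\nabla^2g(y)\zeta\ge0.$$

If $\operatorname{Im}\xi\ne0$, a point $y$ with $\operatorname{Im}\xi\cdot y=\pi$ makes the left side negative. So $\xi$ is real, and then so is $\zeta$.

Put $w(y)=\xi\cdot y$ and $v=\zeta/(\xi\cdot\zeta)$. Then $w(v)=1$ and $\partial_vg(y)=\sinh(w(y))/(\xi\cdot\zeta)$. Integration along $v$ gives (2) with $a=1$, a contradiction. ∎

Let $W$ be the subspace of those $v\in R^d$ for which $\partial_vg$ is a polynomial on $R^d$.

**Lemma 2.5.** If $W\ne\{0\}$, there is $e\in W$ such that $\partial_e\partial_vg$ is nonconstant for every nonzero $v\in W$.

*Proof.* Let $0\ne v\in W$. For each $y$, the function $t\mapsto g(y+tv)$ is a polynomial. We claim that $g(tv)$ has degree greater than $2$. If not, the inequalities

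$$0\le g(y+tv)\le\tfrac12g(2y)+\tfrac12g(2tv)$$

show that $g(y+tv)=g(y)+tb(y)+t^2q(y)$, where $q(y)\le2q(0)$.

The function $q(y)=\lim_{t\to\infty}g(y+tv)/t^2$ is convex and bounded above. So it is a constant $q$, and $q>0$ by coercivity. Then $g+tb$ is convex for every real $t$, which forces $b$ to be affine. As $b=\partial_vg$ is odd, it is linear, and $b(v)=2q$. Thus $b/(2q)$ splits $g$. This contradiction proves the claim.

The restriction of $g$ to $W$ is a polynomial. Let $g^{[k]}$ be its homogeneous part of degree $k$. We next show that $g(y)/|y|^2\to\infty$ as $|y|\to\infty$ in $W$. Otherwise there are unit vectors $v_n\to v$ in $W$ and $t_n\to\infty$ with $g(t_nv_n)\le Mt_n^2$ for some $M$. The polynomials

$$s\mapsto \frac{g(st_nv_n)}{t_n^2}=\sum_kg^{[k]}(v_n)\,t_n^{k-2}s^k$$

have bounded degree and map $[0,1]$ into $[0,M]$. Their coefficients are therefore bounded. So $g^{[k]}(v)=0$ for all $k>2$, contrary to the claim.

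Now take $M>\|\nabla^2g(0)\|$. The function $g(y)-M|y|^2/2$ attains its minimum over $W$ at some point $e$. Hence

$$\partial_v^2g(e)\ge M|v|^2>\partial_v^2g(0),\qquad 0\ne v\in W.$$

If $\partial_e\partial_vg$ were constant, then $\partial_e\partial_v^2g=0$, and so $\partial_v^2g(e)=\partial_v^2g(0)$, which is false. ∎

Let $\mathcal O$ be the space of finitely supported real signed measures $\alpha$ on $R^d$ which are odd, that is, $\alpha(\{-y\})=-\alpha(\{y\})$. Put

$$\mathcal O_0=\Big\{\alpha\in\mathcal O:\int\nabla g\,d\alpha=0\Big\},\qquad(\alpha\star u)(z)=\int u(z+y)\,d\alpha(y).$$

Point evaluations span the dual of any finite-dimensional space of functions. Consequently, every linear functional on a finite-dimensional space of odd (even) functions is integration against an odd (even) finitely supported measure.

**Lemma 2.6.** There is $\alpha\in\mathcal O_0$ such that the vectors $(\alpha\star\nabla g)(z)$, $z\in R^d$, span $R^d$.

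*Proof.* Define the linear map $S_\alpha:R^d\to C^\infty(R^d)$ by $S_\alpha v=\alpha\star\partial_vg$. We must find $\alpha\in\mathcal O_0$ for which $S_\alpha$ is injective. Let $\mathcal D=\{\partial_vg:v\in R^d\}$, a space of odd functions.

*Step 1: some $\alpha_1\in\mathcal O_0$ makes $S_{\alpha_1}$ injective on $W$.* We may assume $W\ne\{0\}$. Take $e$ from Lemma 2.5. The space $\{\partial_e\partial_vg:v\in W\}$ of even functions does not contain $1$. So there is an even finitely supported signed measure $\beta$ with

$$\int1\,d\beta=1,\qquad\int\partial_e\partial_vg\,d\beta=0\quad(v\in W).$$

Let $n$ bound the degrees of the polynomials $\partial_vg$, $v\in W$, and let $\mathcal P$ be the space of odd polynomials of degree at most $n$. The functional $u\mapsto\int\partial_eu\,d\beta$ on $\mathcal P$ vanishes on $\mathcal P\cap\mathcal D=\{\partial_vg:v\in W\}$. It therefore extends to a functional on $\mathcal P+\mathcal D$ which vanishes on $\mathcal D$. Represent this functional by an odd measure $\alpha_1$. Then $\alpha_1\in\mathcal O_0$.

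The identity $\int u\,d\alpha_1=\int\partial_eu\,d\beta$ holds for all polynomials $u$ of degree at most $n$, because both sides vanish for even $u$. Applying it to $u=\partial_vg(z+\cdot)$ gives

$$S_{\alpha_1}v=\beta\star\partial_e\partial_vg,\qquad v\in W.$$

Since $\beta$ has mass $1$, the right side has the same leading homogeneous part as $\partial_e\partial_vg$. It is thus nonzero for $v\ne0$.

*Step 2: choice of $\alpha$.* An exponential polynomial is a finite sum $\sum_\xi p_\xi(y)\exp(\xi\cdot y)$ with distinct $\xi\in\mathbb C^d$ and polynomials $p_\xi$. Such a representation is unique. Let $V$ be the subspace of those $v$ for which $\partial_vg$ is an exponential polynomial. Let $\Xi$ be the set of nonzero exponents occurring in these functions. It is finite because $V$ has finite dimension. For $\alpha\in\mathcal O$ put

$$\hat\alpha(\xi)=\int\exp(\xi\cdot y)\,d\alpha(y)=\int\sinh(\xi\cdot y)\,d\alpha(y).$$

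For each $\xi\in\Xi$, some $\alpha\in\mathcal O_0$ has $\hat\alpha(\xi)\ne0$. Otherwise the real and imaginary parts of $\sinh(\xi\cdot y)$ would belong to $\mathcal D$, contrary to Lemma 2.4.

Consider the following finitely many conditions on $\alpha\in\mathcal O_0$:

- $S_\alpha$ is injective on $W$;
- $\hat\alpha(\xi)\ne0$, for each $\xi\in\Xi$;
- the rank of $S_\alpha$ is maximal over $\mathcal O_0$.

Each is satisfied by some measure. On the finite-dimensional span of these measures, each holds outside the zero set of a nonzero polynomial. So one $\alpha$ satisfies them all, and we fix it.

*Step 3: $S_\alpha$ is injective.* Let $S_\alpha v=0$ and put $u=\partial_vg$. We first use the standard argument for maps of maximal rank (cf. [10]). Choose $v_1,\dots,v_k$ so that the $S_\alpha v_i$ form a basis of the range of $S_\alpha$. Suppose that $S_{\alpha'}v$ lies outside this range for some $\alpha'\in\mathcal O_0$. Then for small $t\ne0$ the $k+1$ functions

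$$S_{\alpha+t\alpha'}v_1,\ \dots,\ S_{\alpha+t\alpha'}v_k,\ \ t^{-1}S_{\alpha+t\alpha'}v=S_{\alpha'}v$$

are linearly independent, which contradicts maximality. Hence $\{\alpha'\star u:\alpha'\in\mathcal O_0\}$ has finite dimension. As $\mathcal O_0$ has finite codimension in $\mathcal O$, the space $\mathcal F=\{\alpha'\star u:\alpha'\in\mathcal O\}$ has finite dimension too.

The space $\mathcal F$ is therefore closed under pointwise limits. It contains the iterated central differences of $u$ of odd order, so it contains all partial derivatives of $u$ of odd order. Thus all partial derivatives of $u$ lie in the finite-dimensional space $Ru+\mathcal F+\sum_i\partial_i\mathcal F$. So in each variable $u$ satisfies a nontrivial linear differential equation with constant coefficients. Solving these equations one variable at a time shows that $u$ is an exponential polynomial (cf. [3]).

Hence $v\in V$ and $u=\sum_{\xi\in\Xi\cup\{0\}}p_\xi(y)\exp(\xi\cdot y)$. It follows that

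$$0=(\alpha\star u)(z)=\sum_\xi\big(\hat\alpha(\xi)p_\xi(z)+\text{terms of degree less than }\deg p_\xi\big)\exp(\xi\cdot z).$$

For $\xi\in\Xi$ we have $\hat\alpha(\xi)\ne0$, so $p_\xi=0$. Thus $u$ is a polynomial, that is, $v\in W$. Since $S_\alpha$ is injective on $W$, we get $v=0$. ∎

We can now construct the label distributions.

**Lemma 2.7.** Let $\ell$ be unsplit. Then Theorem 1.1(ii) holds for $\ell$. Moreover, for every sufficiently small $h\in R^d$ there are laws with

$$T(P_0,P_1)=T(P_1,P_2)=T(P_2,P_0)=\{h\}.\tag{9}$$

*Proof.* Take $U$ and $g$ from Lemma 2.3. Take $\alpha$ from Lemma 2.6, scaled so that its variation $|\alpha|$ is a probability measure. The map $\Psi=\alpha\star\nabla g$ is even and $\Psi(0)=0$. Choose $z_1,\dots,z_d$ so that the matrix $\Gamma$ with columns $\Psi(z_j)$ is invertible.

*Step 1: the laws.* Let $0<\varepsilon<1/d$, and let $\theta\in R^d$ be close to $\theta^0=(\varepsilon,\dots,\varepsilon)$. Define the probability measures

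$$p_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon|\alpha|+\varepsilon\alpha,\qquad q_\theta=\Big(1-\sum_j\theta_j\Big)\delta_0+\sum_j\theta_j\frac{\delta_{z_j}+\delta_{-z_j}}2.$$

Let $P_0,P_1,P_2$ be the convolutions of the law of $U$ with $q_{\theta^0},p_\varepsilon,q_\theta$ respectively. Use $P_i$ as the conditional law on $X_i$.

Put $L_{ij}(t)=E\ell(Y-Y'-t)$ for independent $Y\sim P_i$ and $Y'\sim P_j$. These functions are smooth and convex, and $L_{ji}(t)=L_{ij}(-t)$. Up to an additive constant,

$$L_{12}=F(\cdot,\theta),\qquad L_{10}=F(\cdot,\theta^0),\qquad L_{20}=G(\cdot,\theta),$$

where

$$F(t,\theta)=\iint g(y-z-t)\,dp_\varepsilon(y)\,dq_\theta(z),\qquad G(t,\theta)=\iint g(z-z'-t)\,dq_\theta(z)\,dq_{\theta^0}(z').$$

Below, $\nabla$ acts on $t$. Since $\nabla g$ is odd, while $q_\theta$ and $p_\varepsilon-\varepsilon\alpha$ are even,

$$\nabla G(0,\theta)=0,\qquad\nabla F(0,\theta)=-\varepsilon\int\Psi(-z)\,dq_\theta(z)=-\varepsilon\Gamma\theta.\tag{10}$$

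The function $F(t,\theta^0)$ is polynomial in $\varepsilon$ and equals $g(t)$ at $\varepsilon=0$. By (10), $\nabla F(0,\theta^0)=O(\varepsilon^2)$. The implicit function theorem gives a point $t_0=O(\varepsilon^2)$ with $\nabla F(t_0,\theta^0)=0$. Put

$$A=\nabla^2F(t_0,\theta^0),\qquad B=\nabla^2G(0,\theta^0),\qquad C=-\partial_\theta\nabla F(t_0,\theta^0).$$

The derivatives of $F$ are locally bounded uniformly in $\varepsilon$. So, as $\varepsilon\to0$,

$$A\to\nabla^2g(0),\qquad B\to\nabla^2g(0),\qquad C=\varepsilon\Gamma+O(\varepsilon^2).\tag{11}$$

For small $\varepsilon$, therefore, $A$ and $B$ are positive definite and $C$ is invertible.

*Step 2: the targets.* Write $\mu_i=\mu(X_i)$. We look for a target $f$ with a constant value $f_i$ on each $X_i$ and with $f_0=0$. Consider the equations

$$\begin{aligned}\mu_0\nabla F(f_1,\theta^0)+\mu_2\nabla F(f_1-f_2,\theta)&=0,\\ \mu_0\nabla G(f_2,\theta)-\mu_1\nabla F(f_1-f_2,\theta)&=0.\end{aligned}\tag{12}$$

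At $\theta=\theta^0$ they have the solution $(f_1,f_2)=(t_0,0)$. After they are multiplied by $\mu_1$ and $\mu_2$, their Jacobian there is the matrix of the positive definite form

$$\mu_0\mu_1\,u_1\cdot Au_1+\mu_1\mu_2\,(u_1-u_2)\cdot A(u_1-u_2)+\mu_0\mu_2\,u_2\cdot Bu_2.$$

So (12) has a smooth solution $(f_1^\mu(\theta),f_2^\mu(\theta))$ near $\theta^0$.

This solution is a target. Indeed, the vectors $J_{ij}=\nabla L_{ij}(f_i-f_j)$ satisfy $J_{ji}=-J_{ij}$. By (12), $\sum_j\mu_jJ_{ij}=0$ for $i=1,2$, and by antisymmetry the same holds for $i=0$. For any bounded measurable $u:X\to R^d$, convexity gives

$$\mathcal E_\rho(f+u)-\mathcal E_\rho(f)\ge\sum_{i,j}\int_{X_i}\int_{X_j}J_{ij}\cdot\big(u(x)-u(x')\big)\,d\mu(x')\,d\mu(x)=0.$$

For $\theta$ near $\theta^0$ and $i\ne j$, the Hessian of $L_{ij}$ at $f_i-f_j$ is positive definite. Equality therefore forces $u(x)=u(x')$ for almost all pairs from different cells, and so $u$ is constant almost everywhere. This proves uniqueness. The same argument applies to $\nu$.

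*Step 3: dependence on the marginal.* Let $\dot f_1,\dot f_2$ be the Jacobian matrices of the solution at $\theta^0$. Differentiating (12) and using (10), we obtain

$$\mu_0A\dot f_1+\mu_2\big(A(\dot f_1-\dot f_2)-C\big)=0,\qquad\mu_0B\dot f_2-\mu_1\big(A(\dot f_1-\dot f_2)-C\big)=0.$$

Hence $\mu_2\dot f_2=-\mu_1B^{-1}A\dot f_1$, and

$$\dot f_1=\mu_2\big((1-\mu_1)I+\mu_1B^{-1}A\big)^{-1}A^{-1}C.$$

The map $\Delta(\theta)=f_1^\mu(\theta)-f_1^\nu(\theta)$ vanishes at $\theta^0$. By (11), its Jacobian there is

$$\big((\mu(X_2)-\nu(X_2))I+o(1)\big)A^{-1}C\qquad(\varepsilon\to0).$$

Fix $\varepsilon$ so small that this matrix is invertible. By the inverse function theorem, for each small $h$ there is $\theta$ with $\Delta(\theta)=2h$.

Translating $P_1$ by a vector adds that vector to both targets on $X_1$. Translation by $h-f_1^\mu(\theta)$ gives (4).

*Step 4: the cycle.* Return to the laws of Step 1. For $\theta$ near $\theta^0$, the function $F(\cdot,\theta)$ has a unique minimizer $\tau(\theta)$. We have $\tau(\theta^0)=t_0$, and the Jacobian of $\tau$ at $\theta^0$ is the invertible matrix $A^{-1}C$. Also

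$$T(P_0,P_1)=\{-t_0\},\qquad T(P_1,P_2)=\{\tau(\theta)\},\qquad T(P_2,P_0)=\{0\}.$$

For small $h$ choose $\theta$ with $\tau(\theta)-t_0=3h$. Translations of the laws can replace these three vectors by any three with the same sum. This gives (9). ∎

**Proof of Theorem 1.1.** The space $N_\ell$ is the intersection of the kernels of finitely many splitting functionals. The right side of (6) depends only on the conditional laws, so (3) follows.

For (ii), take $N\supset N_\ell$ from Lemma 2.2. Suppose that all labels lie in $N$, and write $f=f^0+\sum_jf^jv_j$ with $f^0$ taking values in $N$. By (7),

$$\mathcal E_\rho(f)=\mathcal E_\rho(f^0)+\sum_jc_j\iint\varphi_{a_j}\big(f^j(x)-f^j(x')\big)\,d\rho_X(x)\,d\rho_X(x').$$

So the targets for $\ell$ are, up to constants and null sets, the targets for $\ell|_N$. In the same way, the sets $T(P,P')$ are the same for $\ell$ and for $\ell|_N$.

If $N=\{0\}$, take all labels equal to $0$. Otherwise apply Lemma 2.7 to $\ell|_N$. This gives (4), and also (9), for all small $h\in N$. Comparison with (3) on a three-point space shows that $N=N_\ell$. ∎

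**Proof of Theorem 1.2.** By (3), (a) implies (d). By (4) on a three-point space, (d) implies (a). We have just obtained (9) for all small $h\in N_\ell$, so (d) implies (c). Clearly (c) implies (b).

If (b) holds, then $\sum_it_i\succ0$. By Lemma 2.1, every splitting functional $w$ satisfies

$$w\Big(\sum_it_i\Big)=\sum_i\big(s_w(P_i)-s_w(P_{i+1})\big)=0.$$

So (d) holds.

Finally, by the separation theorem, $N_\ell$ misses the open positive orthant if and only if some nonzero functional with nonnegative coefficients vanishes on $N_\ell$. The functionals vanishing on $N_\ell$ are the linear combinations of splitting functionals. Thus (d) and (e) are equivalent. ∎

**Proof of Corollary 1.3.** Take $\rho,\gamma$ from Theorem 1.1(ii) with $h\succ0$. We treat $\rho$; the proof for $\gamma$ is the same.

The errors $\mathcal E_z$ and $\mathcal E_\rho$ are convex functions of $u=(f(1)-f(0),f(2)-f(0))\in R^{2d}$. Let $Q(u)$ be the least value of $\|f\|_{\mathcal H}^2$ for given $u$. It is a nonnegative quadratic form, and the point $u$ belonging to $f_{z,\lambda}$ minimizes $\mathcal E_z+\lambda Q$.

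Let $u^*$ be the unique minimizer of $\mathcal E_\rho$. Choose a closed ball $\mathcal B$ centred at $u^*$ on which $f(1)-f(0)\succ0$. Choose $\eta>0$ with $\mathcal E_\rho\ge\mathcal E_\rho(u^*)+4\eta$ on the boundary of $\mathcal B$, and $\lambda_0>0$ with $\lambda_0Q\le\eta$ on $\mathcal B$.

On $\mathcal B$ the summands of $\mathcal E_z$ have a common Lipschitz constant and take values in some interval $[0,M]$. Hoeffding's inequality for U-statistics [12] gives, for each $u\in\mathcal B$ and $s>0$,

$$\mathrm{Prob}\{|\mathcal E_z(u)-\mathcal E_\rho(u)|\ge s\}\le2\exp\big(-2\lfloor m/2\rfloor s^2/M^2\big).$$

Applying it on a finite net, we get $\sup_{\mathcal B}|\mathcal E_z-\mathcal E_\rho|\le\eta$ with confidence $1-c_1e^{-c_2m}$.

On this event and for $\lambda\le\lambda_0$, the function $\mathcal E_z+\lambda Q$ is at most $\mathcal E_\rho(u^*)+2\eta$ at $u^*$ and at least $\mathcal E_\rho(u^*)+3\eta$ on the boundary of $\mathcal B$. By convexity its minimizer lies in $\mathcal B$. ∎

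**Proof of Theorem 1.4.** The stated condition is (2) with $a=0$. The proof of Lemma 2.1 is valid in $\Lambda$, so the condition implies stability.

Conversely, let $w$ be stable. For a finitely valued random vector $Y$, let $\tau(Y)$ be the unique minimizer of $E\|Y-t\|^p$. Let $Y_0,Y_1,Y_2$ be independent labels of the three instances.

The number $w(f_\rho(i)-f_\rho(j))$ does not depend on the marginal, since a translation of $Y_i$ would give opposite signs to two different values. Give $i$ and $j$ equal mass and let the mass of the third point tend to $0$. Compare $f_\rho$ with a fixed function $f$ having $f(i)-f(j)=\tau(Y_i-Y_j)$. This shows that the vectors $f_\rho(i)-f_\rho(j)$ form a minimizing sequence for $E\|Y_i-Y_j-t\|^p$. By reflexivity, weak lower semicontinuity and uniqueness of the minimizer, they tend weakly to $\tau(Y_i-Y_j)$. Hence, for every marginal,

$$w\big(f_\rho(i)-f_\rho(j)\big)=w\big(\tau(Y_i-Y_j)\big),\qquad i\ne j.$$

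Taking $Y_0=0$, $Y_1=Y$ and $Y_2=-Y'$, we get $w(\tau(Y+Y'))=w(\tau(Y))+w(\tau(Y'))$ for independent $Y,Y'$.

Let $\bar Y_n$ be the average of $n$ independent copies of $Y$. Since $\tau$ is homogeneous, $w(\tau(\bar Y_n))=w(\tau(Y))$. Minkowski's inequality and the law of large numbers give

$$\|\tau(\bar Y_n)-EY\|\le2\big(E\|\bar Y_n-EY\|^p\big)^{1/p}\to0.$$

Therefore

$$w(\tau(Y))=w(EY).\tag{13}$$

Each $\phi\in\Lambda^*$ is a subgradient of $\ell$ at exactly one point $y(\phi)$, namely the minimizer of $\ell-\phi$. The map $\phi\mapsto y(\phi)$ is odd and onto.

Suppose that $\sum_is_i\phi_i=0$ for probability weights $s_i$. If $Y$ takes the value $y(\phi_i)$ with probability $s_i$, then $\tau(Y)=0$. So (13) gives $\sum_is_iw(y(\phi_i))=0$. By oddness and scaling, the same implication holds for arbitrary real $s_i$. Thus $\phi\mapsto w(y(\phi))$ is a nonzero linear functional. Since $y(s\phi)=s^{1/(p-1)}y(\phi)$ for $s>0$, we must have $p=2$.

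Now $\|y(\phi)\|^2\le\phi(y(\phi))$, so $\|y(\phi)\|\le\|\phi\|$ and the functional is bounded. By reflexivity there is $u\ne0$ in $\Lambda$ with $w(y(\phi))=\phi(u)$ for all $\phi$. Hence the convex function $t\mapsto\|y+tu\|^2$ has the subgradient $w(y+tu)$ at each $t$. Integration gives

$$\|y+tu\|^2=\|y\|^2+t\,w(y)+\tfrac12t^2w(u).$$

Taking $y=0$ shows that $w(u)=2\|u\|^2>0$, and $v=u/w(u)$ has the required property.

If every nonzero $w$ is stable, then $\phi\mapsto y(\phi)$ is linear. It is injective, because $0$ is the only subgradient of $\ell$ at $0$. Its inverse $J$ is linear and satisfies $(Jy)(y)=2\|y\|^2$. So $\|\cdot\|^2$ is a quadratic form and $\Lambda$ is a Hilbert space. This last step is the classical characterization by linearity of the duality map (see [2]). Conversely, in a Hilbert space with $p=2$ every nonzero $w$ satisfies the condition, with $v$ orthogonal to $\ker w$. ∎

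## References

[1] S. Agarwal, P. Niyogi, Generalization bounds for ranking algorithms via algorithmic stability, *J. Mach. Learn. Res.*, 10, 2009, pp. 441-474

[2] D. Amir, *Characterizations of inner product spaces*, Birkhäuser, Basel, 1986

[3] P. M. Anselone, J. Korevaar, Translation invariant subspaces of finite dimension, *Proc. Amer. Math. Soc.*, 15, 1964, pp. 747-752

[4] E. Brunner, F. Konietschke, A. C. Bathke, M. Pauly, Ranks and pseudo-ranks: paradoxical results of rank tests, arXiv:1802.05650

[5] A. Christmann, D. X. Zhou, On the robustness of regularized pairwise learning methods based on kernels, *J. Complexity*, 37, 2016, pp. 1-33

[6] H. Chen, The convergence rate of a regularized ranking algorithm, *J. Approx. Theory*, 164, 2012, pp. 1513-1519

[7] C. Cortes, M. Mohri, A. Rastogi, Magnitude-preserving ranking algorithms, *Proc. 24th International Conference on Machine Learning*, 2007, pp. 169-176

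[8] Y. Ding, Y. Jiang, R. Li, L. Xue, Optimal transport rank regression for robust multivariate-response regression, arXiv:2611.26467

[9] J. Fan, T. Hu, Q. Wu, D. X. Zhou, Consistency analysis of an empirical minimum error entropy algorithm, arXiv:1412.5272

[10] H. Flanders, On spaces of linear transformations with bounded rank, *J. London Math. Soc.*, 37, 1962, pp. 10-16

[11] H. U. Gerber, On additive premium calculation principles, *ASTIN Bull.*, 7, 1974, pp. 215-222

[12] (a) E. L. Lehmann, Robust estimation in analysis of variance, *Ann. Math. Statist.*, 34, 1963, pp. 957-966; (b) W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, 58, 1963, pp. 13-30

[13] H. X. Liu, B. H. Sheng, P. X. Ye, The learning rate of vector-valued ranking with least square loss

[14] A. K. Menon, R. C. Williamson, Bipartite ranking: a risk-theoretic perspective, *J. Mach. Learn. Res.*, 17(195), 2016, pp. 1-102

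[15] X. Mu, L. Pomatto, P. Strack, O. Tamuz, Monotone additive statistics, arXiv:2102.00618
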